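# On placing the samples before averaging the best ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging the $\mu$ best of $\lambda$ independent samples locates the optimum of the sphere function with a simple regret of order $\lambda^{-1}$. We ask what the same average achieves when the $\lambda$ points may be placed freely, still in a single batch. For an optimum in $[-1,1]^d$ and all $\lambda\ge 2d$, we prove that the best worst-case regret over all deterministic designs and all $\mu$ is $\Theta(d^3/\lambda^2)$, with absolute constants. It is attained by keeping the better half of geometric progressions laid on the coordinate axes. No random design improves the exponent. A second design reaches $\lambda^{-2}$, up to logarithms, on all convex quadratics of bounded condition number. Finally, linear rank weights can reach $\lambda^{-4}$, so weighted recombination and truncation differ by a power of $\lambda$.

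## 1 Introduction

Evolution strategies usually estimate the optimum by averaging their best samples. For a single batch drawn uniformly in a ball, Meunier, Chevaleyre, Rapin, Royer and Teytaud [1] showed that this lowers the regret on the sphere function from $\lambda^{-2/d}$ to $\lambda^{-1}$. The extension [2] covers perturbed quadratics, with rates that do not beat $\lambda^{-1}$ for $d\ge2$. Dependent samples have been studied in neighbouring settings: [3] finds that space-filling designs gain only a constant factor when the best point is returned, and [4,5] use mirrored and orthogonal samples in iterative strategies. Rank-based weights are analysed in [6], and [7] derives lower bounds by counting the possible outcomes of selection.

We know of no work asking which *design* is best for the $\mu$-best average. Discrepancy theory suggests a small gain. Any $\lambda$ points on the torus miscount some ball by order $\lambda^{1/2-1/(2d)}$ [8], which would correspond to a regret $\lambda^{-1-1/d}$. We show that the true answer is $\lambda^{-2}$ in every dimension, and we determine its dependence on $d$. The estimator is exactly that of [1], and only the positions of the points change.

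## 2 Theory

All points are chosen before any evaluation. They are then ranked, and the mean of the $\mu$ best is returned. The number $\mu$ is fixed together with the design.

### 2.1 Outline

Section 2.2 fixes notations. Section 2.3 checks that no sampling distribution beats $\lambda^{-1}$ when the points are independent. Section 2.4 gives the optimal design, and Section 2.5 proves the matching lower bound, which is the main difficulty. Section 2.6 treats general quadratics and Section 2.7 treats weights.

### 2.2 Notations

Let $Q=[-1,1]^d$ and $f_y(x)=\|x-y\|^2$, where $y\in Q$ is unknown. A *design* is a deterministic or random list $X_1,\dots,X_\lambda\in\mathbb R^d$ whose law does not depend on $y$. We sort it as $X_{(1)},\dots,X_{(\lambda)}$ by increasing $f_y$, with any rule for ties, and set $\bar X_{(\mu)}=\frac1\mu\sum_{i\le\mu}X_{(i)}$. With $Y$ uniform in $Q$ and independent of the design, define
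$$\mathcal R_{\max}=\sup_{y\in Q}\mathbb E\,f_y(\bar X_{(\mu)}),\qquad \mathcal R_{\rm mean}=\mathbb E\,f_Y(\bar X_{(\mu)})\le\mathcal R_{\max}.$$
Two distinct points tie only when $y$ lies on their bisector, so $\mathcal R_{\rm mean}$ does not depend on the rule for ties.

A set $S$ of $\mu$ sample points, distinguished by their indices, is *selected at $y$* if no point outside $S$ is strictly closer to $y$ than a point of $S$. Its mean is $c_S$. We write $\rho(y)=\|X_{(\mu)}-y\|$. The canonical basis is $e_1,\dots,e_d$, and the unit ball has volume $\omega_d\le(2\pi e/d)^{d/2}$.

### 2.3 When the samples are independent

**Theorem 1.** *Let $d\ge2$. For independent samples from any distribution and any $\mu\le\lambda$, we have $\mathcal R_{\rm mean}\ge d/(8\pi e\lambda)$.*

*Proof.* We use the conditioning of [1]. Fix $y$ and break ties with independent uniform labels. Given the value and label of $X_{(\mu+1)}$, the $\mu$ best points, in random order, are i.i.d. (no conditioning is needed if $\mu=\lambda$). Cross terms thus have nonnegative expectation, and
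$$\mathbb E\|\bar X_{(\mu)}-y\|^2\ge\mu^{-2}\,\mathbb E\sum_{i\le\mu}\|X_{(i)}-y\|^2 .$$
Choose $t$ with $\lambda\omega_d(t/2)^d=\mu/4$. By Markov's inequality, with probability at least $1/2$, at most $\mu/2$ points lie within $t$ of $Y$. Hence
$$\mathcal R_{\rm mean}\ge\frac{t^2}{4\mu}=\frac1\mu\Big(\frac{\mu}{4\lambda}\Big)^{2/d}\omega_d^{-2/d}\ge\frac{d}{8\pi e\lambda}.\qquad\square$$

### 2.4 When the samples are geometric progressions

Let $\lambda\ge2d$ and set
$$m=\Big\lfloor\frac\lambda{2d}\Big\rfloor,\quad \mu=dm,\quad \delta=\operatorname{arsinh}\frac1\mu,\quad R=\frac1{\sinh((m+1)\delta)},\quad \theta_k=(2k-m-1)\delta .$$
The *geometric design* consists of the $2\mu$ points
$$\pm R\exp(\theta_k)\,e_j,\qquad 1\le k\le m,\quad 1\le j\le d.$$
They have norm at most $1+\coth((m+1)\delta)\le d+2$. Any remaining points are put far enough away to rank last for all $y\in Q$.

**Theorem 2.** *For the geometric design and every $y\in Q$,*
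$$f_y(\bar X_{(\mu)})\le\frac d{(m+1)^2}+\frac d{\mu^2}\le\frac{4d^3+16d}{\lambda^2}.$$

To prove this, we compute the average exactly. The pairwise selection of [4] keeps, by rule, only the better of two mirrored points. The first lemma shows that if mirroring is combined with an inversion, ordinary truncation does so by itself.

**Lemma 3.** *Suppose a design consists of $\mu$ pairs $\{x,x^*\}$ with $x^*=-R^2x/\|x\|^2$. Let $g(x)=f_y(x)-\|y\|^2-R^2$. Every set selected at $y$ contains all points with $g<0$ and no point with $g>0$.*

*Proof.* Since $g(x)=\|x\|^2-2x\cdot y-R^2$, we have $g(x^*)=-R^2g(x)/\|x\|^2$. In each pair the two values therefore have opposite signs or both vanish. So at most $\mu$ points have $g<0$, and at least $\mu$ have $g\le0$. $\square$

The second lemma shows that the average rounds each coordinate of $y$.

**Lemma 4.** *In the geometric design, write $y_j=R\sinh\varphi$. If $\theta_k\le\varphi\le\theta_{k+1}$ with $0\le k\le m$, and $\varphi\notin\{\theta_1,\dots,\theta_m\}$, then the $j$-th coordinate of $\bar X_{(\mu)}$ is $R\sinh((2k-m)\delta)$.*

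*Proof.* The numbers $\theta_1,\dots,\theta_m$ are symmetric about $0$. So the design consists of the pairs $x=R\exp(\theta_i)e_j$ and $x^*=-R\exp(-\theta_i)e_j$. For such a pair,
$$g(x)=2R\exp(\theta_i)\,(R\sinh\theta_i-y_j).$$
By Lemma 3, $x$ alone is selected if $i\le k$, and $x^*$ alone if $i>k$. Summing two geometric series, the $j$-th coordinate of the average is
$$\frac R\mu\Big(\sum_{i\le k}e^{\theta_i}-\sum_{i>k}e^{-\theta_i}\Big)=\frac R\mu\cdot\frac{(e^{(2k-m)\delta}-e^{-m\delta})-(e^{-(2k-m)\delta}-e^{-m\delta})}{2\sinh\delta}.$$
We conclude with $\mu\sinh\delta=1$. $\square$

*Proof of Theorem 2.* The condition $|y_j|\le1$ means $\theta_0\le\varphi\le\theta_{m+1}$. In Lemma 4 we have $|\varphi-(2k-m)\delta|\le\delta$. By the mean value theorem, the squared error in coordinate $j$ is at most
$$\delta^2\coth^2((m+1)\delta)=\delta^2+\frac{\delta^2}{\sinh^2((m+1)\delta)}\le\frac1{\mu^2}+\frac1{(m+1)^2}.$$
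If $\varphi=\theta_k$ with $1\le k\le m$, the $k$-th pair contributes $x$, $x^*$, $x+x^*$ or $0$. All four lie on the segment $[x^*,x]$. The coordinate then lies between the values of Lemma 4 for $k-1$ and $k$, and the same bound holds. Finally, sum over $j$ and use $m+1\ge\lambda/(2d)$ and $\mu\ge\lambda/4$. $\square$

### 2.5 When the design is arbitrary

**Theorem 5.** *There is an absolute constant $c>0$ such that, for all $d\ge1$, $\lambda\ge2d$ and $\mu\le\lambda$:*

*(i) every deterministic design has $\mathcal R_{\max}\ge c\,d^3/\lambda^2$;*

*(ii) every design, deterministic or random, has $\mathcal R_{\rm mean}\ge c\,\max\{d^{-5},\ d^3(d/\lambda)^{2/d}\}/\lambda^2$.*

We need three lemmas. The first combines the counting method of [7] with a standard quantization bound.

**Lemma 6.** *If a map $Z:Q\to\mathbb R^d$ takes at most $N$ values outside a null set, then $\mathbb E\|Z(Y)-Y\|^2\ge\frac{2d}{\pi e}N^{-2/d}$. For a fixed design with $\lambda\ge d+1$, this applies to $Z=\bar X_{(\mu)}$ with $N=(e\lambda/(d+1))^{d+1}$.*

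*Proof.* Let $v$ be the expectation. For $\beta>0$, Jensen's inequality gives
$$2^de^{-\beta v}\le\int_Qe^{-\beta\|Z(y)-y\|^2}dy\le N(\pi/\beta)^{d/2}.$$
Taking $\beta=d/(2v)$ proves the first claim.

For the second, break ties by index. Each set that is selected somewhere has the form $\{i:\|X_i\|^2+i\eta-2X_i\cdot y<t\}$ for all small $\eta>0$ and suitable $(y,t)$. There are finitely many sets, so one $\eta$ serves for all. They then correspond to distinct cells of an arrangement of $\lambda$ hyperplanes in $\mathbb R^{d+1}$. There are at most $\sum_{i\le d+1}\binom\lambda i\le N$ cells. $\square$

Counting gives only $\lambda^{-2-2/d}$. In the plane the loss can be removed, because at most $O(\lambda^2)$ sets are selected for points in general position [9]. In higher dimension, bounding their number is a form of the $k$-set problem. We avoid that problem by using the accuracy of the average. The next lemma shows that the error cannot stay far below $\rho/\mu$, even if nearby points are exchanged in many small steps.

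**Lemma 7.** *Fix a design, $y\in\mathbb R^d$ and $\varepsilon>0$, and let $s=4\sqrt d\,\varepsilon$. Suppose that at each of the $2d+1$ points $z\in\{y,\ y\pm se_j\}$, some selected set has its mean within $\varepsilon$ of $z$. Then $\rho(y)\le264\,d^2\mu\varepsilon$.*

*Proof.* Translate so that $y=0$, and write $\rho=\rho(0)$. Let $S$ be the given set at $0$ and $S_w$ the given set at $sw$, for $w\in\{\pm e_j\}$. For any set $T$ of $\mu$ sample points, put
$$\Delta(T)=\frac1\mu\Big(\sum_{x\in T}\|x\|^2-\sum_{x\in S}\|x\|^2\Big)\ge0 .$$
Since $S_w$ minimizes the sum of squared distances to $sw$,
$$\Delta(S_w)+2s\,(c_T-c_{S_w})\cdot w\le\Delta(T).\tag{1}$$
Also $(c_{S_w}-c_S)\cdot w\le s+2\varepsilon\le3s/2$. Taking $T=S$ in (1) gives $\Delta(S_w)\le3s^2$. Applying (1) for all $w$, with $\Delta(S_w)\ge0$, gives
$$\Delta(T)\le3s^2\ \Longrightarrow\ \|c_T-c_S\|_\infty\le3s.\tag{2}$$

Let $x\in S$ have norm $\rho$, and choose $w$ with $w\cdot x\ge\rho/\sqrt d$. List $S_w\setminus S$ as $a_1,\dots,a_p$ and $S\setminus S_w$ as $b_1,\dots,b_p$. Then
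$$\sum_k(a_k-b_k)\cdot x=\mu\,(c_{S_w}-c_S)\cdot x\ge\mu\Big(\frac s{\sqrt d}-2\varepsilon\Big)\rho=2\mu\varepsilon\rho.\tag{3}$$

We have $\|b_k\|\le\|x\|\le\|a_k\|$. So if we perform on $S$ only some of the exchanges $b_k\to a_k$, we obtain a set with $\Delta\le\Delta(S_w)\le 3s^2$. The same holds for the single exchange $x\to a_k$. By (2), for every $K\subset\{1,\dots,p\}$ and every $k$,
$$\Big\|\sum_{k\in K}(a_k-b_k)\Big\|_\infty\le3\mu s,\qquad\|a_k-x\|_\infty\le3\mu s.$$
Choosing $K$ according to the signs in each coordinate yields $\sum_k\|a_k-b_k\|_1\le6d\mu s$. Moreover, the midpoint $z_k=(a_k+b_k)/2$ satisfies $\|z_k-x\|_\infty\le\frac92\mu s$.

Finally, $a_k$ is at least as close to $sw$ as $b_k$ is, which means $(a_k-b_k)\cdot(z_k-sw)\le0$. Therefore
$$\sum_k(a_k-b_k)\cdot x\le\sum_k(a_k-b_k)\cdot(x-z_k+sw)\le6d\mu s\cdot\tfrac{11}2\mu s=528\,d^2\mu^2\varepsilon^2 .$$
Comparing with (3) proves the lemma. $\square$

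To get the sharp dependence on $d$, we measure volumes. Consider the convex piecewise affine function
$$G(y)=\max_{|S|=\mu}\Big(c_S\cdot y-\frac1{2\mu}\sum_{x\in S}\|x\|^2\Big).$$
The maximizers are the sets selected at $y$, so the subdifferential $\partial G(y)$ is the convex hull of their means. This is the classical duality for higher-order Voronoi diagrams [10,11]. We combine it with the alternation idea that Lovász used for halving lines [12].

A design is *generic* if any $d+1$ of its points are affinely independent and no $d+2$ lie on a sphere.

**Lemma 8.** *Consider a generic design and $0<\varepsilon\le1/24$. Suppose that for all $y\in Q/3$ we have $\rho(y)\le\rho^*$, and every set selected at $y$ has its mean within $\varepsilon$ of $y$. Then*
$$2^{-d}\le2d\binom\lambda d\,\omega_{d-1}\,\varepsilon^{d-1}\,\frac{\rho^*}\mu .$$

*Proof.* We first show that the sets $\partial G(y)$, $y\in Q/3$, cover $Q/4$. Given $z\in Q/4$, minimize $G(y)-z\cdot y$ on the closed ball of centre $z$ and radius $2\varepsilon$, which lies in $Q/3$. At a boundary point $y$, every $v\in\partial G(y)$ satisfies $(v-z)\cdot(y-z)\ge2\varepsilon^2$, so the function decreases towards $z$. The minimum is thus attained at an interior point $y$, and $z\in\partial G(y)$.

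For a simplex $\sigma$, let $P_k(\sigma)$ be the convex hull of the sums of $k$ distinct vertices. Suppose that $\mu-k$ sample points are at distance less than $\rho(y)$ from $y$, and that those at distance exactly $\rho(y)$ form $\sigma$. Then $\mu\,\partial G(y)$ is a translate of $P_k(\sigma)$. It has positive volume only if $\sigma$ has $d+1$ vertices and $1\le k\le d$.

Let $V_k$ be the family of $d$-simplices on sample points whose circumcentre is in $Q/3$ and whose open circumball contains exactly $\mu-k$ sample points. There are finitely many distinct sets $\partial G(y)$, so the covering gives
$$\mu^d2^{-d}\le\sum_{k=1}^d\sum_{\sigma\in V_k}\operatorname{vol}P_k(\sigma).\tag{4}$$
For $\sigma\in V_k$, the circumradius is at most $\rho^*$, and $P_k(\sigma)$ lies in a ball of radius $\mu\varepsilon$.

Fix $k$. By affine invariance, $\operatorname{vol}P_k(\sigma)=\alpha\operatorname{vol}\sigma$, where $\alpha$ depends only on $k$ and $d$. For each set $\tau$ of $d$ sample points, fix a unit normal to its hyperplane and put $A_\tau=\alpha\operatorname{vol}_{d-1}(\operatorname{conv}\tau)/d$.

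If $\sigma\in V_k$ has facet $\tau$ and height $h$ over it, then $\operatorname{vol}P_k(\sigma)=hA_\tau$. The polytope $P_k(\sigma)$ lies in a slab of width $h$, because each sum either includes the apex or does not. It also lies in a ball of radius $\mu\varepsilon$. Hence, for every such facet,
$$A_\tau\le\omega_{d-1}(\mu\varepsilon)^{d-1}.\tag{5}$$

Let $t(\sigma,\tau)\in[-\rho^*,\rho^*]$ be the signed height of the circumcentre over $\tau$, and let $\eta(\sigma,\tau)=\pm1$ be the side on which the apex lies. The numbers $\eta t/h$ are the barycentric coordinates of the circumcentre. They sum to one, so
$$\operatorname{vol}P_k(\sigma)=\sum_{\tau\text{ facet of }\sigma}\eta(\sigma,\tau)\,t(\sigma,\tau)\,A_\tau.\tag{6}$$

Now fix $\tau$ and follow the spheres through $\tau$ as the height $t$ of their centre increases. Sample points on the positive side enter the ball, and those on the negative side leave it, one at a time. The centre is in $Q/3$ for an interval of values of $t$. The simplices of $V_k$ containing $\tau$ correspond exactly to the moments in this interval when the number of interior points passes between $\mu-k$ and $\mu-k+1$.

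These passages alternate in direction, so the signs $\eta(\sigma,\tau)$ alternate. An alternating sum of increasing numbers in $[-\rho^*,\rho^*]$ has absolute value at most $2\rho^*$. Summing (6) over $V_k$, grouping by $\tau$ and using (5), we get
$$\sum_{\sigma\in V_k}\operatorname{vol}P_k(\sigma)\le\binom\lambda d\,2\rho^*\,\omega_{d-1}(\mu\varepsilon)^{d-1}.$$
Inserting this in (4) finishes the proof. $\square$

*Proof of Theorem 5.* We start with (ii). By conditioning, we may fix the design. Lemma 6 gives
$$\mathcal R_{\rm mean}\ge\frac2{\pi e^5}\,\frac{d^3}{\lambda^2}\Big(\frac d\lambda\Big)^{2/d}.$$
For the other term, let $\varepsilon=1/(600d^2\lambda)$ and $s=4\sqrt d\,\varepsilon$. Let $B$ be the set of $y\in Q$ where $\|\bar X_{(\mu)}-y\|>\varepsilon$.

By its first coordinate alone, a given point is within $t$ of $Y$ with probability at most $t$. Markov's inequality yields $\mathbb P(\rho(Y)\le t)\le\lambda t/\mu$. So the conclusion of Lemma 7 holds at $Y$ with probability at most $0.44$. Some point $Y\pm se_j$ leaves $Q$ with probability at most $ds\le0.01$.

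Thus, with probability at least $1/2$, one of the $2d+1$ points of Lemma 7 is in $B$. Each of them is in $B$ with probability at most $\mathbb P(Y\in B)$. Hence $\mathbb P(Y\in B)\ge1/(6d)$ and $\mathcal R_{\rm mean}\ge\varepsilon^2/(6d)$, which proves (ii).

If $\lambda\le d^2$, then (i) follows from (ii), since $d^{-2/d}\ge1/3$. Let $\lambda>d^2$ and take any $\varepsilon>\sqrt{\mathcal R_{\max}}$. It suffices to show that $\varepsilon\ge d^{3/2}/(6000\lambda)$. This is clear if $\varepsilon>1/(24\sqrt d)$, so assume the contrary.

Where $G$ is differentiable, its gradient is $\bar X_{(\mu)}$. Elsewhere, $\partial G(y)$ is the convex hull of the gradients on the adjacent pieces. So for $y\in Q/2$, *every* selected set has its mean within $\sqrt{\mathcal R_{\max}}$ of $y$. Being selected is a closed condition on the pair (design, $y$), and $Q/2$ is compact. After a small perturbation, we may therefore assume that the design is generic and that all these errors are at most $\varepsilon$.

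Since $4\sqrt d\,\varepsilon\le1/6$, Lemma 7 applies at every $y\in Q/3$. We can then use Lemma 8 with $\rho^*=264d^2\mu\varepsilon$. As $\omega_{d-1}\le d\omega_d/2$, it gives
$$2^{-d}\le264\,d^4\binom\lambda d\omega_d\,\varepsilon^d\le\Big(264\cdot\frac{e\lambda}d\cdot\sqrt{\frac{2\pi e}d}\cdot\varepsilon\Big)^d .$$
The claim follows because $528\,e\sqrt{2\pi e}<6000$. $\square$

Theorems 2 and 5 answer our question.

**Corollary 9.** *For all $d\ge1$ and $\lambda\ge2d$, the infimum of $\mathcal R_{\max}$ over $\mu$ and deterministic designs lies between $c\,d^3/\lambda^2$ and $20\,d^3/\lambda^2$. Over random designs, it is $\Theta(\lambda^{-2})$ for each fixed $d$.*

### 2.6 Convergence when the Hessian is unknown

Lemma 3 relies on the level sets being spheres. For ellipsoids we use more rays and lose only a logarithmic factor. The level sets that matter all surround the origin, so their radial functions are analytic and few directions suffice.

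**Theorem 10.** *Fix $d\ge2$ and $\kappa\ge1$, and let $\mu=\lfloor(3/(5\sqrt\kappa))^d\lambda\rfloor$. For all large $\lambda$ there is a deterministic design with the following property. For every $y\in Q$ and every symmetric $H$ with $I\preceq H\preceq\kappa I$, ranking by $f(x)=(x-y)^TH(x-y)$ gives*
$$f(\bar X_{(\mu)})\le C_{d,\kappa}\,\frac{(\log\lambda)^{2d-2}}{\lambda^2}.$$

*Proof.* All implied constants depend only on $d$ and $\kappa$. Let $t=\lceil C\log\lambda\rceil$, with $C$ chosen below. Polynomials of degree at most $t$, restricted to the unit sphere, form a space of dimension $O(t^{d-1})$. By Carathéodory's theorem (this is Tchakaloff's cubature), they are integrated exactly against the uniform probability $du$ by $N=O(t^{d-1})$ unit vectors $u_l$ with positive weights $p_l$ summing to one.

Set $b=\sqrt{\kappa d}$, $r=5\kappa\sqrt d$ and $n=\lambda/r^d$. The design consists of the points
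$$\big(k/(np_l)\big)^{1/d}u_l,\qquad 1\le k\le\lambda p_l,\quad 1\le l\le N,$$
completed by points of norm greater than $r$. Note that $\mu=\lfloor n(3b)^d\rfloor$.

For $2b\le h\le4b\sqrt\kappa$, let $E_h=\{f\le h^2\}$. This ellipsoid lies in the ball of radius $r$ about $0$. It has $0$ in its interior, since $f(0)\le b^2$. Its boundary in direction $u$ is at distance
$$\phi(u)=\frac{u^THy+\sqrt{D(u)}}{q(u)},\qquad q(u)=u^THu,\quad D(u)=(u^THy)^2+q(u)\,(h^2-f(0)).$$

On the unit sphere, the quadratic polynomials $q$ and $D$ take values in an interval $[\alpha,\beta]\subset(0,\infty)$ that does not depend on $y$, $H$ or $h$. On this interval, the expansions of $1/z$ and $\sqrt z$ in powers of $1-z/\beta$ converge geometrically. Truncating them shows that $\phi^d$ and $u\phi^{d+1}$ are uniformly within $O(\gamma^t)$ of polynomials of degree $t$, for some $\gamma=\gamma(d,\kappa)<1$. For $C$ large, our cubature integrates both functions with error $O(1/\lambda)$.

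Ray $l$ carries $\lfloor np_l\phi(u_l)^d\rfloor$ points of $E_h$. By comparison with an integral, their norms sum to $\frac d{d+1}np_l\phi(u_l)^{d+1}+O(1)$. Put $v_h=\operatorname{vol}(E_h)/\omega_d=h^d/\sqrt{\det H}$. Since $E_h$ has centroid $y$, polar coordinates give
$$\int\phi^d\,du=v_h,\qquad\frac d{d+1}\int u\,\phi^{d+1}\,du=v_h\,y .$$
Summing over the rays, we obtain
$$\#\{i:X_i\in E_h\}=nv_h+O(N),\qquad\sum_{X_i\in E_h}(X_i-y)=O(N).\tag{7}$$

We have $v_{2b}\le(2b)^d$ and $v_{4b\sqrt\kappa}\ge(4b)^d$. So for large $\lambda$, the level $h=\sqrt{f(X_{(\mu)})}$ lies in the range considered. The $\mu$ best points are then those of $E_h$, minus at most one boundary point per ray. By (7), $\|\bar X_{(\mu)}-y\|=O(N/\lambda)$. $\square$

### 2.7 Using weights

We return to the sphere function. For $n\le\lambda$, consider the linear rank weights
$$\hat X=\binom n2^{-1}\sum_{i=1}^n(n-i)\,X_{(i)} .$$
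This is the mean of the winners of all duels among the $n$ best points, by the usual link between linear ranking and binary tournaments [13].

**Theorem 11.** *Let $d\ge2$, $m=\lfloor\lambda/(4d)\rfloor\ge2$ and $n=4dm$. There is a deterministic design such that $f_y(\hat X)\le d/m^4$ for every $y\in Q$. Conversely, for any design and any rank weights, the mean regret is at least $8d^3/(\pi e^3\lambda^4)$.*

*Proof.* Let
$$U=\Big\{\frac{2(2k-m-1)}{m^2}:1\le k\le m\Big\},\qquad V=\Big\{\frac{2(2k-m-1)}m:1\le k\le m\Big\}.$$
Both are symmetric subsets of $(-2,2)$. The midpoints $(u+v)/2$, for $u\in U$ and $v\in V$, take each value $t_i=(2i-m^2-1)/m^2$, $1\le i\le m^2$, exactly once.

Put $L=\binom n2/((2d+1)m^2)=2d(4d-1/m)/(2d+1)\ge6$. With $j'=2d+1-j$, place two blocks of $2m$ points on axis $j$, at the coordinates
$$B_j=(Lj+U)\cup(-Lj+V),\qquad B_{j'}=(-Lj'+U)\cup(Lj'+V).$$
Put the other $\lambda-n$ points far away.

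For a point $se_j$ of block $B_i$,
$$f_y(se_j)-\|y\|^2+1=s^2-2sy_j+1\in\big((Li-3)^2,(Li+3)^2\big).$$
So the blocks are always ranked in the order $B_1,\dots,B_{2d}$. Each block sums to zero, hence duels between different blocks contribute zero in total.

Within a block on axis $j$, the winner of a duel between $p>q$ is
$$\frac{p+q}2+\frac{p-q}2\operatorname{sign}\Big(y_j-\frac{p+q}2\Big).$$
The midpoints sum to zero over the block, so only the second terms remain. Two elements of $U$ meet once on the positive side, with sign $-1$, and once on the negative side, with sign $+1$. These terms cancel, and likewise for $V$.

A pair $(u,v)$ also meets twice, both times with midpoint $(u+v)/2$. Its half-gaps $Lj+(u-v)/2$ and $Lj'+(v-u)/2$ add up to $L(2d+1)$. Therefore
$$\hat X_j=\frac1{m^2}\sum_{i=1}^{m^2}\operatorname{sign}(y_j-t_i),$$
where a tie contributes a number in $[-1,1]$. This staircase is within $1/m^2$ of $y_j$ on $[-1,1]$, which proves the upper bound.

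The converse is the sign-pattern argument of [7]. At most $\lambda^2/2$ bisectors cut $\mathbb R^d$ into at most $(e\lambda^2/(2d))^d$ cells. The weighted average is constant on each cell, and Lemma 6 applies. $\square$

By Theorem 5, no design and no $\mu$ bring equal weights below order $\lambda^{-2}$. In fixed dimension, when each method uses its best design, weights thus square the regret.

## 3 Examples

We evaluate the formulas on two cases. No simulation is involved.

### 3.1 A small population

For $d=2$ and $\lambda=8$, we have $R=16/13$, and each axis carries the points $\pm0.961$ and $\pm1.576$. For $y=(0.5,0.1)$, the four best points are $(0.961,0)$, $(0,0.961)$, $(1.576,0)$ and $(0,-0.961)$. Their mean is $(0.634,0)=(R\sinh2\delta,0)$, as Lemma 4 predicts.

### 3.2 Comparison with uniform sampling

For uniform samples in a ball of radius $r$ and a selection rate $a<(1-\sqrt d/r)^d$, [1] gives the asymptotic regret $dr^2a^{2/d-1}/((d+2)\lambda)$ on $Q$. For $d=5$, its infimum over $r$ and $a$ is about $103/\lambda$, approached at $r\approx5.6$. The geometric design has a comparable radius, about $6$.

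| $d=5$ | $\lambda=10^2$ | $\lambda=10^3$ | $\lambda=10^4$ |
|---|---|---|---|
| Uniform sampling, leading term from [1] | $1.0$ | $1.0\cdot10^{-1}$ | $1.0\cdot10^{-2}$ |
| Equal weights, bound of Theorem 2 | $4.4\cdot10^{-2}$ | $5.2\cdot10^{-4}$ | $5.2\cdot10^{-6}$ |
| Linear weights, bound of Theorem 11 | $8\cdot10^{-3}$ | $8\cdot10^{-7}$ | $8\cdot10^{-11}$ |

## 4 Conclusion

The rate $\lambda^{-1}$ of the $\mu$-best average comes from the independence of the samples. With geometric progressions on the axes and the selection rate $1/2$, the same average has regret $O(d^3/\lambda^2)$ on the sphere function. No deterministic design and no selection rate does better by more than an absolute constant. The exponent $2$ is also optimal for random designs, and it is reached up to logarithms when the Hessian is unknown. With rank weights, the optimal exponent becomes $4$.

**Further work.** Our designs rely on quadratic level sets, and we prove nothing for the perturbed quadratics of [2] or for several generations. We do not know whether the logarithm in Theorem 10 is necessary. For random designs, our dependence on $d$ is sharp only when $\lambda$ is at most exponential in $d$. For weights, it lies between $d^3$ and $d^5$.
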